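# Correlated binary synapses erase dimensions in deep neural networks above a correlation of one third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic correlations lower the participation ratio of hidden representations in deep networks. We ask whether they also remove dimensions outright, and answer this for the model of Zhou and Huang. Continuous synapses never do. Binary synapses undergo a sharp transition at correlation $q=1/3$, where a wide layer is singular with limiting probability $1-3e^{-2}$. Above this point we determine the number of lost dimensions and show that the losses of different layers do not add up. Below it we find the singularity probability up to a factor $1+o(1)$, down to a second transition at $q=1/N$, where $N$ is the width. For weakly-correlated synapses, $q=r/\sqrt N$, this probability is $\exp[-(2/(\pi r)+o(1))\sqrt N\ln N]$, in place of the $2^{-N+o(N)}$ of independent synapses. All results are rigorous.

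*Introduction.*—The dimension of a neural representation can be measured in two ways. The participation ratio counts the directions that carry most of the variance. Huang analyzed its decrease with depth [1], and Zhou and Huang found that synaptic correlations of order $N^{-1/2}$ speed up this decrease, for binary and continuous weights alike [2]. The manifold dimension is the rank of the network Jacobian [3]. Squeezing a direction can lower the first quantity, while only erasing it lowers the second. We therefore ask how strongly the synapses of Ref. [2] must be correlated before a dimension is erased.

For one binary layer, this concerns the singularity of a random sign matrix. For independent fair signs, Kahn, Komlós and Szemerédi proved an exponential bound [4], and Tikhomirov found the rate $(1/2+o(1))^N$ [5]. Hu, Song and Wu recently showed that pairs of equal or opposite rows or columns give the leading term [6]. Sharp asymptotics are also known for independent biased or sparse entries [7,8], and the exponential rate is known for independent balanced rows [7]. These results do not cover the ensemble of Ref. [2], in which every column has its own random bias, possibly an extreme one. Related work on deep networks with correlated Gaussian weights treats noise sensitivity and the norm of the Jacobian [9].

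Here we determine the phase diagram of this ensemble, from independent to strongly correlated synapses, and follow the rank through networks whose depth grows with their width.

*Model.*—The network has $d$ hidden layers of width $N$, with

$$\mathbf h^l=\tanh\!\big(gN^{-1/2}\mathbf w^l\mathbf h^{l-1}+\mathbf b^l\big).\tag{1}$$

Here $g>0$, the layers are independent, and the biases are independent Gaussians of variance $\sigma_b>0$. The binary weights come from the dichotomized Gaussian process [10] used in Ref. [2], which is equivalent to

$$w_{ij}=\operatorname{sign}(t_j+x_{ij}),\qquad t_j\sim\mathcal N(0,1/a),\qquad a=\frac1{\sin(\pi q/2)}-1.\tag{2}$$

The $x_{ij}$ are standard normal, and all variables are independent. Two synapses leaving the same neuron $j$ then have correlation $q$. We let $q\ge0$ depend on $N$, keep it bounded away from $1$, and send $N\to\infty$.

The *loss* $\ell_d$ is $N$ minus the largest rank of $\partial\mathbf h^d/\partial\mathbf h^0$. By analyticity, this rank is attained at almost every input. The network is injective exactly when $\ell_d=0$. The continuous weights of Ref. [2] have a joint density, so for them $\ell_d=0$ almost surely.

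Call a neuron a *Dale neuron* if all its outgoing synapses have the same sign, and let $p$ be the probability of this event. For $a$ in a compact subset of $(0,\infty)$,

$$p\sim2\sqrt a\,\Gamma(a)\,(4\pi\ln N)^{(a-1)/2}N^{-a}.\tag{3}$$

This is a Gaussian orthant probability, whose order of magnitude is known [11]. The value $a=1$ corresponds to $q=1/3$. It is also where the population rate of the symmetric dichotomized Gaussian turns from unimodal to bimodal [12].

Call two neurons *twins* if their columns agree up to sign. Let $\tau_k$ be the probability that $k$ given neurons are mutual twins, and put $\lambda_m=\binom N{m+1}\tau_{m+1}$. Any two Dale neurons are twins, and $m+1$ twins erase $m$ dimensions. The main task is to show that all other linear relations are negligible.

*Results and Discussion.*—We first locate the transition.

**Theorem 1.**

(a) If $Np\to0$, as for fixed $q<1/3$, then $\mathbb P(\ell_d=0)\to1$ for every fixed $d$.

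(b) If $q=1/3+s/\ln N$ with $s\in\mathbb R$, then for fixed $d\ge1$ and $m\ge0$,

$$\mathbb P(\ell_d\le m)\to\mathbb P\big(\mathrm{Poisson}(2e^{\sqrt3\pi s})\le m+1\big)^d.$$

(c) If $Np\to\infty$, as for fixed $q>1/3$, then $\ell_d/(Np)\to1$ in probability whenever $\ln d=o(Np)$.

For fixed $q>1/3$, a network of any polynomial depth thus loses asymptotically the same number $N^{1-a+o(1)}$ of dimensions as its first layer.

Below the transition a loss is rare, and we can compute its probability. Let $\Phi$ be the standard normal distribution function and $\mu=2\Phi-1$.

**Theorem 2.**

(a) If $Np\to0$ and $\liminf Nq>1$, then $\mathbb P(\det\mathbf w=0)\sim\binom N2\tau_2$.

(b) If $Nq\to\rho<\infty$, then $\mathbb P(\det\mathbf w=0)^{1/N}\to\theta(\rho)$, where $\theta(0)=1/2$ and

$$\theta(\rho)=\max_{x\ge0}\frac{1+\mu(x)^2}{2}\,e^{-2x^2/(\pi\rho)}.$$

Moreover, $\theta(\rho)=1/2$ exactly when $\rho\le1$.

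(c) If $Np\to0$ and $\sqrt N q\to r\in(0,\infty]$, then

$$\mathbb P(\det\mathbf w=0)\sim\tfrac12e^{\zeta}(Np)^2,\qquad\zeta=\frac4{\pi^2r^2}.$$

For finite $r$, the condition $Np\to0$ is automatic and this probability is $\exp[-(2/(\pi r)+o(1))\sqrt N\ln N]$. Given singularity, there is exactly one pair of twins with probability tending to one. The number of minority signs in either of their columns converges in law to $\mathrm{Poisson}(\zeta)$.

Tikhomirov's rate therefore survives exactly up to $q=1/N$. Part (c) gives a second meaning to the scale $q\asymp N^{-1/2}$, which Ref. [2] derived from the participation ratio. Far above this scale, singularity is caused by Dale neurons. At this scale, the responsible neurons acquire a Poisson number of exceptions to Dale's law.

A sufficiently deep network eventually meets these rare events. Let $d_m$ be the first depth at which $\ell_d\ge m$.

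**Theorem 3.** If $Np\to0$ and $Nq\to\infty$, then for each fixed $m\ge1$, $\lambda_md_m$ converges in law to a standard exponential variable. For fixed $0<q<1/3$, one has $\lambda_m\sim(Np)^{m+1}/(m+1)!$.

For such a fixed $q$, the loss follows a staircase. At depth $\lfloor N^\kappa\rfloor$ it equals $\max(\lfloor\kappa/(a-1)\rfloor-1,0)$ with high probability, provided that $\kappa/(a-1)$ is not an integer.

*Summary.*—The manifold dimension separates binary from continuous synapses, and it singles out three correlation levels: $1/N$, $1/\sqrt N$ and $1/3$. At fixed depth, weakly-correlated synapses erase no dimension with high probability.

Two limitations remain. For $Nq\to\rho\le1$ we obtain the exponential rate but no prefactor. In addition, the threshold $1/3$ depends on the full ensemble (2). Columns whose entries are conditionally independent with common mean $\pm\sqrt q$ have the same pair correlation, yet Fact A below makes singularity exponentially unlikely for every fixed $q<1$.

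---

# Supplemental Material

## I. Analysis of the rank in the large-$N$ limit

The constants $c,C>0$ may change between lines, and $N$ is always large. We use two quoted results.

**Fact A.** For every $\varrho<1$ there is $c>0$ such that a real $k\times k$ matrix with independent entries, none having an atom of mass above $\varrho$, is singular with probability at most $e^{-ck}$.

This bound goes back to Bourgain, Vu and Wood [13]. In this generality it is the determinant case of Theorem 1.2 of Hunter, Kwan and Sauermann [14], who formulate the theorem for the permanent and note that their proof applies equally to the determinant.

For $Y\in\mathbb Z^n$, let $\mathcal L(Y)=\sup_x\mathbb P(|\sum_ib_iY_i-x|\le\sqrt n)$, where the $b_i\in\{0,1\}$ are independent fair bits. A *$(Q,K,\delta)$-box* is a set $\prod_{i\le n}A_i\subset\mathbb Z^n$ of size at most $(KQ)^n$ with the following form, for integers $1\le k_i<n$. For $\lfloor\delta n\rfloor$ of the indices, $A_i=\{x:Q<|x|\le k_iQ\}$ and $k_i\ge2$. For the others, $A_i=\{x:|x|\le k_iQ\}$.

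**Fact B** (Tikhomirov [5], Corollary 4.3). Given $\delta,\gamma\in(0,1/2)$ and $K\ge1$, there is $L_0$ such that the following holds for every $M\ge1$ and all sufficiently large $n$. For each integer $1\le Q\le(1/2+\gamma)^{-n}$, at most a fraction $e^{-Mn}$ of the points of any $(Q,K,\delta)$-box satisfy $\mathcal L(Y)\ge L_0/Q$.

### A. Statistics of Dale neurons and twins

Given its bias $t$, a column has independent entries, each negative with probability $u=\Phi(-t)$. Write $p_n$ and $\tau_{k,n}$ for the analogues of $p$ and $\tau_k$ with columns of length $n$. Then

$$p_n=2\,\mathbb E(1-u)^n,\qquad\tau_{k,n}=2^{k-1}\,\mathbb E\Big[\prod_{j\le k}u_j+\prod_{j\le k}(1-u_j)\Big]^n.$$

For $n\le N$, Jensen's inequality gives

$$1\le\frac{p_n}{p}\le\Big(\frac2p\Big)^{1-n/N},\qquad1\le\frac{\tau_{k,n}}{\tau_k}\le\Big(\frac{2^k}{\tau_k}\Big)^{1-n/N}.\tag{S1}$$

By Hölder's inequality, the two constant vectors are the most likely values of a column. Hence

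$$p^k\le\tau_k\le p\,\tau_{k-1},\qquad\lambda_{m+1}\le Np\,\lambda_m.\tag{S2}$$

**Lemma 1.** Equation (3) holds. If $a\to\infty$ and $a=o(N)$, then $\ln(1/p)\sim a\ln(N/a)$. In particular, $p=e^{-o(N)}$ whenever $Nq\to\infty$.

*Proof.* Let $\varphi=\Phi'$. The density of $u$ is $\sqrt a\,[\sqrt{2\pi}\varphi(t)]^{a-1}$, and $\varphi(t)\sim u\sqrt{2\ln(1/u)}$ as $u\to0$. The region $u>1/2$ contributes at most $2^{1-N}$ to $p$. In the remaining region, the substitution $u=x/N$ and dominated convergence give (3).

If $a\to\infty$ and $v\to0$, the Gaussian tail gives $\ln\mathbb P(u\le v)\sim-a\ln(1/v)$. Moreover,

$$(1-v)^N\,\mathbb P(u\le v)\le p/2\le(1-v)^N+\mathbb P(u\le v).$$

Take $v=a/N$ on the left and $v=(a/N)\ln(N/a)$ on the right. ∎

**Lemma 2.** If $a\ge1$ and $a^2/N\to\zeta<\infty$, then $\tau_2\sim e^\zeta p^2$. Given that two columns are twins, the number of minority signs in either converges in law to $\mathrm{Poisson}(\zeta)$.

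*Proof.* Put $f_s=\mathbb E[u^s(1-u)^{N-s}]$ and $T_s=4\binom Nsf_s^2$. Two columns are twins with $s<N/2$ minority signs with probability $T_s$. For $s=N/2$ the probability is $T_s/2$. Also $T_0=p^2$. Integration by parts against the density of $u$ gives

$$(N-s)f_{s+1}=(s+1)f_s+(a-1)\,\mathbb E\big[u^s(1-u)^{N-s}H(t)\big],\qquad H(t)=\frac{t\,\Phi(-t)}{\varphi(t)}.$$

The Mills ratio bounds show that $H\le1$, that $(1-u)|H|\le1$, and that $H(t)\to1$ as $t\to\infty$. For fixed $s$ and $t_0$, the region $t\le t_0$ contributes at most $\Phi(t_0)^{N-s-1}$ to these expectations. Since $f_0=e^{-o(N)}$, induction gives $f_s=e^{-o(N)}$ and $f_{s+1}/f_s\sim(s+a)/N$ for each fixed $s$. Thus $T_s/T_0\to\zeta^s/s!$.

For all $s<N$, the bound $H\le1$ gives

$$\frac{T_{s+1}}{T_s}\le\frac{(s+a)^2}{(s+1)(N-s)}.$$

For a suitable constant $s_0$, this is at most $1/2$ when $s_0\le s\le N/4$. It is at most $1+O(N^{-1/2})$ when $N/4\le s\le N/2$. The tails of $\sum_{s\le N/2}T_s/T_0$ are therefore uniformly small, which proves both claims. ∎

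### B. Reduction to strongly biased columns

For $n\le N$, let $\nu_n$ be the dimension of the kernel of an $n\times N$ matrix drawn from (2). For a set $J$ of its columns, let $\nu_J$ be the kernel dimension of the submatrix they form.

**Lemma 3.** Fix $\epsilon\in(0,1/4)$ and let $N/2\le n\le N$. With probability at least $1-e^{-cN}$, there is a set $J$ with $|J|\le\epsilon N$ and

$$\nu_n=\max(N-n,\nu_J).$$

*Proof.* Since $a$ is bounded below, there is a constant $t_0$ with $\mathbb P(|t|>t_0)\le\epsilon/2$. Put $J=\{j:|t_j|>t_0\}$. Then $|J|\le\epsilon N$ outside an exponentially unlikely event.

Condition on all the $t_j$ and on the columns in $J$. Let $s$ be their rank, and choose an invertible $s\times s$ block among them. Choose $k=\min(n-s,N-|J|)\ge N/4$ further rows and $k$ columns outside $J$. Condition on every entry outside the resulting $k\times k$ block.

The Schur complement is this block plus a fixed matrix. Its entries are independent, with atoms of mass at most $\Phi(t_0)$. By Fact A it is invertible with probability at least $1-e^{-cN}$. The rank is then at least $s+k=\min(n,N-\nu_J)$, and it cannot be larger. ∎

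### C. Counting relations among nonconstant columns

A *knot* is a nonempty set of nonconstant columns for which some linear combination, with all coefficients nonzero, is a constant vector (possibly zero). The next estimate is uniform in $q$ and is the main step.

**Lemma 4.** For each $\beta\in(0,1)$ there are $\epsilon\in(0,1/4)$ and $c,C>0$ such that, for $N/2\le n\le N$ and $1\le k\le\epsilon N$,

$$\mathbb E\,\#\{\text{knots of size }k\}\le\big(Cp_n^\beta\sqrt{N/k}\big)^k+e^{-cN}.$$

*Proof.* We count by spanning rows, as in Ref. [4]. Put $\delta=(1-\beta)/4$ and take $\epsilon\le\delta/2$. Fix $k$ columns and condition on their biases. Encode each entry as $1$ if it has the less likely sign for its column, and as $0$ otherwise. The rows become independent vectors $y\in\{0,1\}^k$ whose coordinates are independent with means $\bar u_j=\Phi(-|t_j|)\le1/2$. Put $\Lambda=\sum_j\bar u_j$. In a knot, all rows lie on a hyperplane $v\cdot y=b$ with every $v_j\ne0$.

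*Case $\Lambda>\delta$.* Choose a set of coordinates whose means sum to some $\Lambda'\in[\delta,1/2]$, and condition on the other coordinates of a row. For any hyperplane of the above type, either the zero vector on the chosen coordinates violates its equation, or all standard basis vectors do. A row therefore misses the hyperplane with probability at least $\Lambda'(1-\Lambda')\ge\delta/2$.

In a knot, some $k$ rows affinely span all the rows. Given these $k$ rows, fix one hyperplane of the above type through them. All remaining rows must lie on it. The probability of a knot is thus at most $\binom nk(1-\delta/2)^{n-k}$. For small $\epsilon$, this is exponentially small even after multiplication by $\binom Nk$.

*Case $\Lambda\le\delta$.* The probability that no row is zero is at most $\delta^n$, which is likewise negligible. If some row is zero, then $b=0$, so no row contains exactly one $1$.

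Let $s$ be the rank of the encoded matrix, so that $1\le s<k$, and choose $s$ rows forming a basis of its row space. Each contains at least two ones. Every column has a one in these rows, since otherwise it would vanish identically. The chosen rows therefore contain at least $\omega=\max(2s,k)$ ones. For $s$ given rows, this has probability at most

$$\frac{(s\Lambda)^\omega}{\omega!}\le\Big(\frac s{\delta n}\Big)^\omega e^{\delta n\Lambda}.$$

Each other row contains exactly one $1$ with probability at least $(1-\delta)\Lambda$. Since $s\le\delta n$, the probability that none does is at most $e^{-(1-2\delta)n\Lambda}$. The inequality $e^{-x}\le(1-x)^{1-\delta}$ for $0\le x\le\delta$ gives

$$e^{-(1-3\delta)n\Lambda}\le\prod_j(1-\bar u_j)^{\beta n}.$$

By independence and Jensen's inequality, the right side has mean at most $p_n^{\beta k}$. This case therefore contributes at most

$$p_n^{\beta k}\sum_{s=1}^{k-1}\binom Nk\binom ns\Big(\frac s{\delta n}\Big)^\omega\le(Cp_n^\beta)^k\sum_{s=1}^{k-1}\Big(\frac Nk\Big)^{k+s-\omega},$$

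where we used $\binom Nj\le e^k(N/k)^j$ for $j\le k$. Finally, $k+s-\omega=\min(k-s,s)\le k/2$. ∎

Lemmas 3 and 4 are combined as follows. Let $J^*\subseteq J$ consist of the columns that occur in some linear relation within $J$. A generic such relation involves all of them. Hence the nonconstant columns of $J^*$, if there are any, form a knot. Moreover,

$$\nu_J=|J^*|-\operatorname{rank}\mathbf w_{J^*}.\tag{S3}$$

### D. Iteration of the rank across layers

**Lemma 5.** For all $d\ge1$ and $0\le m<N$,

$$\mathbb P(\nu_{N-m}\le m)^d\le\mathbb P(\ell_d\le m)\le\mathbb P(\nu_N\le m)^d.$$

*Proof.* Up to a scalar, the Jacobian is $D^d\mathbf w^d\cdots D^1\mathbf w^1$. Here $D^l$ is diagonal with entries $\tanh'(z_i^l)$, and $\mathbf z^l$ is the pre-activation. The upper bound follows because a product has rank at most that of each factor.

For the lower bound we chain invertible minors, an idea familiar from linking systems [15]. Fix a set $I_d$ of $N-m$ indices and work backwards. Suppose that $I_l$ has been chosen using only the layers above $l$. The rows $I_l$ of $\mathbf w^l$ then have full rank with conditional probability $\mathbb P(\nu_{N-m}\le m)$. If they do, choose $I_{l-1}$ with $\det\mathbf w^l[I_l,I_{l-1}]\ne0$.

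Suppose that all $d$ steps succeed. By the Cauchy–Binet formula, the $(I_d,I_0)$ minor of the product is a polynomial in the $D^l_{ii}$. The monomial $\prod_l\prod_{i\in I_l}D^l_{ii}$ has coefficient $\prod_l\det\mathbf w^l[I_l,I_{l-1}]\ne0$. Given the weights and the input $0$, the Gaussian biases $\mathbf b^l$ give the $z_i^l$, and hence the $D^l_{ii}$, a joint density. The minor is therefore nonzero almost surely. ∎

## II. Synaptic correlations of order $1/N$

In this section $Nq\to\rho<\infty$, so the exponential error terms above are no longer negligible. A *circuit* is a minimal linearly dependent set of columns. Circuits of size two are pairs of twins.

### A. Short circuits

**Lemma 6.** One has $\tau_2^{1/N}\to\theta(\rho)<1$, and $\theta(\rho)=1/2$ exactly when $\rho\le1$. There is $\theta'\le\theta(\rho)$, with strict inequality if $\rho>1$, such that for each fixed $k\ge3$ a circuit of size $k$ exists with probability at most $(\theta'+o(1))^N$.

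*Proof.* Assume that $\rho>0$, so that $a\sim2N/(\pi\rho)$. For $\rho=0$ the same argument applies with every maximum below replaced by the value $1/2$ at the origin. Put

$$G(x,y)=\frac{1+\mu(x)\mu(y)}2\,e^{-(x^2+y^2)/(\pi\rho)},\qquad x,y\ge0.$$

Since $\tau_2=2\,\mathbb E\big[\big((1+\mu(t_1)\mu(t_2))/2\big)^N\big]$, Laplace's method gives $\tau_2^{1/N}\to\max G<1$. The function $z\mapsto\ln\mu(\sqrt z)$ is strictly concave, so all maximizers have $x=y$ and $\max G=\theta(\rho)$. The inequality $\mu(x)^2\le2x^2/\pi$, which is sharp as $x\to0$, shows that $\max G>1/2$ exactly when $\rho>1$.

Now condition on the biases of $k$ columns, labeled so that $|t_1|$ is smallest. Put $t'=(t_2,\dots,t_k)$, so that $\|t'\|\ge\sqrt2|t_1|$. Fix $v$ with $v_1\ne0$. Given the last $k-1$ signs of a row, let $\sigma\in\{\pm1\}$ be the first sign that makes the row orthogonal to $v$. Put $\sigma=0$ if there is none.

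The variable $\sigma$ is an odd function of a vector with law $\mathcal N(t',I)$. Thus $|\mathbb E\sigma|$ is at most the total variation distance between $\mathcal N(t',I)$ and $\mathcal N(-t',I)$, which equals $\mu(\|t'\|)$. A row is therefore orthogonal to $v$ with probability

$$\tfrac12\,\mathbb E\big[|\sigma|+\mu(t_1)\sigma\big]\le\vartheta:=\tfrac12\big[1+\mu(|t_1|)\,\mu(\|t'\|)\big].$$

In a circuit, some $k-1$ rows determine the relation $v$ up to scale, and all its coefficients are nonzero. The expected number of circuits of size $k$ is therefore at most $N^{2k}\,\mathbb E\vartheta^{N-k+1}$. Laplace's method gives the claimed bound with $\theta'=\max_{y\ge\sqrt2x}G$. This cone meets the diagonal only at the origin, so $\theta'<\theta(\rho)$ when $\rho>1$. ∎

### B. Long circuits

**Lemma 7.** For each $\gamma\in(0,1/10)$ there is a constant $k_0$ such that a circuit of size greater than $k_0$ exists with probability at most $(1/2+3\gamma)^N$.

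*Proof.* We adapt Tikhomirov's strategy [5], including its use of the sphere decomposition of Ref. [16] and of random rounding [17]. The constants are chosen in the order $\gamma,\delta,k_0,L,M$.

*Step 1: reduction to mild columns.* Given the biases, $\mathbf w$ is a matrix with independent bounded centered entries plus a rank-one matrix of norm at most $(N\sum_jt_j^2)^{1/2}$. Since $a\ge cN$, the standard norm and chi-square tail bounds give $\|\mathbf w\|\le C_0\sqrt N$ outside an event of probability $4^{-N}$. Every event below is intersected with this norm bound.

Generate each column as follows. Given $t$, each entry is independently *frozen* to $\operatorname{sign}t$ with probability $|\mu(t)|$, and is otherwise a fair sign. Call the column *mild* if at most $\delta N/2$ entries are frozen. A column fails to be mild with probability at most $\mathbb P(|t|>\delta/4)+e^{-\delta^2N/8}\le e^{-cN}$. For a suitable constant $k_0$, at most $k_0$ columns fail, outside another event of probability $4^{-N}$.

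Condition on which columns are mild. They are independent with a common law. A circuit of size greater than $k_0$ contains a mild column $X$, for which there are at most $N$ choices. Choose a unit vector $y$ orthogonal to all other columns, as a function of those columns. Then $X$ is independent of $y$, and the circuit forces $X\cdot y=0$. Fix $N'=N-k_0-1$ other mild columns $X_1,\dots,X_{N'}$.

Call $y$ *spread* if at least $\delta N$ of its coordinates have modulus at least $\delta/\sqrt N$.

*Step 2: vectors that are not spread.* There is an absolute $\kappa_0>0$ such that a sum of fair signs with a unit coefficient vector lies in any interval of radius $2\kappa_0$ with probability at most $1/2$. Indeed, if some coefficient has modulus above $2\kappa_0$, condition on the other signs. Otherwise apply the Berry–Esseen theorem.

For a fixed unit vector $y'$, the frozen coordinates of $X$ carry mean squared norm at most $\delta/2$. By Markov's inequality, the other coordinates carry norm at least $1/2$ with probability at least $1-\delta$. Hence $\mathbb P(|X\cdot y'|\le\kappa_0)\le1/2+\delta$.

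The vectors that are not spread admit a $3\delta$-net of at most $\binom N{\lfloor\delta N\rfloor}(3/\delta)^{\delta N}$ unit vectors. If a net point $y'$ approximates $y$, then $\sum_j(X_j\cdot y')^2\le9\delta^2C_0^2N$. Thus $|X_j\cdot y'|\le\kappa_0$ for all but $O(\delta^2N)$ indices. Take a union bound over net points and exceptional indices. For small $\delta$, it shows that $y$ fails to be spread with probability at most $(1/2+\gamma)^N$.

*Step 3: rounding a spread vector.* Put $R_1=(1/2+2\gamma)^{-N}$ and

$$F(z)=\mathbb E_X\,e^{-|X\cdot z|/\sqrt N}.$$

Suppose that $y$ is spread and $\mathbb P_X(X\cdot y=0)>L/R_1$, where $L\ge4/\delta$. The continuous function $R\mapsto RF(R\sqrt Ny)$ is at most $L$ at $R=L$ and exceeds $L$ at $R=R_1$. Choose $R\in[L,R_1]$ so that $z=R\sqrt Ny$ satisfies $F(z)=L/R$.

Round the coordinates of $z$ to neighboring integers, independently and without bias, and call the error $\xi$. For every sign vector $X$, Hoeffding's lemma gives $\mathbb E_\xi e^{|X\cdot\xi|/\sqrt N}\le2e^{1/8}<3$. Hence, for some $\xi$, the mean of $e^{|X\cdot\xi|/\sqrt N}$ is at most $3$ under the law of $X$ tilted by $e^{-|X\cdot z|/\sqrt N}$. The triangle and Jensen inequalities give $F(z)/3\le F(Y)\le3F(z)$ for $Y=z+\xi\in\mathbb Z^N$.

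Let $Q$ be the power of two in $(\delta R/4,\delta R/2]$, so that $2\le Q\le R_1$. Then

$$\|Y\|\le\frac{8Q\sqrt N}\delta,\qquad\#\{i:|Y_i|>Q\}\ge\delta N,\qquad\frac{\delta L}{12Q}\le F(Y)\le\frac LQ.\tag{S4}$$

Since $X_j\cdot Y=X_j\cdot\xi$, the norm bound also gives $\sum_j|X_j\cdot Y|/\sqrt N\le C_0N$. By the exponential Markov inequality, a fixed $Y$ satisfying (S4) has this last property with probability at most

$$e^{C_0N}(L/Q)^{N'}.\tag{S5}$$

*Step 4: counting the rounded vectors.* Given the frozen entries of $X$, let $S$ be the set of remaining coordinates. Every interval of length $\sqrt N$ contains $X\cdot Y$ with conditional probability at most $\mathcal L(Y_S)$. The conditional mean of $e^{-|X\cdot Y|/\sqrt N}$ is thus at most $4\mathcal L(Y_S)$. By (S4), some $S$ of size $n\ge(1-\delta/2)N$ satisfies $\mathcal L(Y_S)\ge\delta L/(48Q)$.

Record $S$, a set of $\lfloor\delta n/2\rfloor$ indices in $S$ with $|Y_i|>Q$, and the integers $k_i=\lfloor|Y_i|/Q\rfloor+1$ for $i\le N$. Since $\sum_ik_i\le9N/\delta$, there are at most $C^N$ records. Each confines $Y$ to a product set of size at most $(27Q/\delta)^N$. Because $k_i=O(\sqrt N/\delta)$, its factor on $S$ is a $(Q,54/\delta,\delta/2)$-box.

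For small $\delta$ we have $Q\le R_1\le(1/2+\gamma)^{-n}$. Take $L\ge48L_0/\delta$, with $L_0$ from Fact B. Then at most $C^Ne^{-MN/2}Q^N$ vectors satisfy (S4), and $C$ does not depend on $M$.

Multiply by (S5) and sum over the at most $N$ values of $Q\le2^N$. The result is at most

$$N\big(CL\,e^{C_0}\,2^{k_0+1}e^{-M/2}\big)^N,$$

which is below $4^{-N}$ for large $M$. Outside the exceptional events of Steps 2–4, we have $\mathbb P_X(X\cdot y=0)\le L(1/2+2\gamma)^N$. Summing over the choices of $X$ completes the proof. ∎

## III. Proof of the theorems

### A. Rare losses

Fix $m\ge1$, and let $Z$ count the $(m+1)$-sets of mutual twins. Suppose that $Np\to0$ and $\lambda_1\to0$. Disjoint sets are independent, while two overlapping sets form a larger set of twins. By (S2),

$$\mathbb E\,Z(Z-1)\le\lambda_m^2+O(\lambda_{m+1}+\dots+\lambda_{2m})=o(\lambda_m).$$

It follows that

$$\mathbb P(Z\ge1)\sim\mathbb P(Z=1)\sim\lambda_m.\tag{S6}$$

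**Lemma 8.** If $Np\to0$, $Nq\to\infty$ and $N-m<n\le N$, then $\mathbb P(\nu_n\ge m)\sim\lambda_m\to0$.

*Proof.* By Lemma 1, (S1) and (S2), we have $p_n\sim p$ and $\tau_{k,n}\sim\tau_k$ for fixed $k$. Exponentially small terms are negligible compared with any fixed power of $p$.

Take $\beta=(m+1)/(m+2)$, and put $x=\max(Np,\sqrt Np^\beta)\to0$. Two twins are either both constant or form a knot, so Lemma 4 gives $\lambda_1=O(x^2)\to0$. Thus (S6) holds, also with $n$ rows. Since $Z\ge1$ implies $\nu_n\ge m$, this proves the lower bound.

Suppose instead that $Z=0$, that $\nu_n\ge m$, and that the conclusion of Lemma 3 holds with the $\epsilon$ of Lemma 4. Then $\nu_J\ge m$. By (S3), $|J^*|\ge m+1$, and equality would make the columns of $J^*$ mutual twins. So $J^*$ consists of $j$ constant columns and a knot of size $k\le\epsilon N$ (absent if $k=0$), with $j+k\ge m+2$. By independence of the columns and Lemma 4, this has probability at most

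$$\sum_{j+k\ge m+2}(Np_n)^j\big(C\sqrt Np_n^\beta\big)^k+O(Ne^{-cN})=O(x^{m+2}).$$

Finally, $x^{m+2}=(Np)^{m+1}\max(Np,N^{-m/2})=o(\lambda_m)$ by (S2). ∎

*Proof of Theorem 2.* Part (b) follows from Lemmas 6 and 7 and the lower bound $\mathbb P(\det\mathbf w=0)\ge\tau_2$.

For (a), pass to a subsequence on which $Nq$ has a limit in $(1,\infty]$. If the limit is infinite, apply Lemma 8 with $m=1$. If it is finite, then $p^2\le\tau_2$ is exponentially small, so (S6) applies. Lemmas 6 and 7, with $1/2+3\gamma<\theta(\rho)$, show that circuits of size at least three have probability $o(\tau_2)$.

For (c), the condition $Np\to0$ forces $a\ge1$ eventually, by (3). Also $a^2/N\to4/(\pi r)^2$. The claims follow from (a), (S6) and Lemmas 1 and 2. ∎

*Proof of Theorem 3.* Apply Lemma 5 with $m-1$ in place of $m$, and then Lemma 8. Uniformly in $d$,

$$\mathbb P(d_m>d)=\big[1-(1+o(1))\lambda_m\big]^d.$$

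This gives the exponential limit. For fixed $0<q<1/3$, Lemma 2 gives $\tau_2\sim p^2$, and (S2) then gives $\tau_{m+1}\sim p^{m+1}$. ∎

### B. The transition at one third

*Proof of Theorem 1.* For (a), pass to a subsequence on which $Nq$ has a finite or infinite limit. Theorem 2(b) or Lemma 8 shows that each layer is invertible with probability tending to one.

For (b) and (c), use Lemmas 3 and 4 with $\beta=3/4$. Let $B_n$ be the number of constant columns in the $n\times N$ matrix, so that $B_n$ is $\mathrm{Binomial}(N,p_n)$.

In (b), $a=1-\sqrt3\pi s/\ln N+O(\ln^{-2}N)$. By (3) and (S1), $Np_n\to2e^{\sqrt3\pi s}$ for $n=N$ and $n=N-m$. Since $\sqrt Np_n^{3/4}\to0$, with high probability there is no knot of size at most $\epsilon N$. Then (S3) gives $\nu_J\le\max(B_n-1,0)$. As $\nu_n\ge B_n-1$ always holds, we obtain

$$\nu_n=\max(N-n,B_n-1)$$

with high probability. The Poisson limit of $B_n$ and Lemma 5 prove (b).

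In (c), $\ell_d\ge\ell_1$, and $\ell_1$ has the law of $\nu_N\ge B_N-1$. This gives the lower bound. For the upper bound, fix $\eta>0$ and put $m=\lceil(1+2\eta)Np\rceil$ and $n=N-m$. Since $q$ stays away from $1$, we have $p\to0$. Thus $p\ln(2/p)\to0$, and (S1) gives $p_n\sim p$.

Chernoff's bound gives $\mathbb P(B_n>(1+\eta)Np)\le e^{-cNp}$. By Lemma 4, a knot of size between $\eta Np$ and $\epsilon N$ exists with probability at most

$$\sum_{k\ge\eta Np}\big(Cp^{1/4}/\sqrt\eta\big)^k+Ne^{-cN}\le e^{-cNp}.$$

Outside these events and the exceptional event of Lemma 3, $|J^*|\le m$, and hence $\nu_n\le m$. Lemma 5 now gives $\mathbb P(\ell_d>m)\le3d\,e^{-cNp}\to0$. ∎
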